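\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the One-Step Chebyshev Bound for Anderson
Acceleration of Symmetric Linear Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anderson acceleration (AA) combines recent iterates of a fixed-point method,
with weights that minimize the combined residual. Yang, Townsend, and
Appel\"{o} bounded the error after one AA step of memory $m$ that follows at
least $m$ Picard steps, for an affine map whose matrix is real symmetric with
spectrum in an interval avoiding $0$ and $1$. We give a short proof of their
bound, with the same constant, directly from the definition of AA. The error
they measure is the quantity that AA minimizes, and the stored residuals are
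inverse powers of the matrix applied to the newest one. It is therefore enough
to try one set of weights. The argument needs no rank assumption, and it proves
their weighted bound without assuming that the weight and the iteration matrix
share eigenvectors.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Anderson acceleration (AA)~\cite{anderson} is a widely used way to improve on
the Picard iteration $x_{k+1}=G(x_k)$ for solving $x=G(x)$. With memory
parameter $m$, it finds the smallest affine combination of the last $m+1$
residuals $G(x_j)-x_j$ and applies the same weights to the vectors $G(x_j)$.
The method has close ties to GMRES~\cite{walkerni} and to multisecant
methods~\cite{fangsaad}.

Yang, Townsend, and Appel\"{o}~\cite{yta} studied a single AA step taken after
$k\geq m$ Picard steps. They assume that $G(x)=Ax+c$, where $A$ is real
symmetric with eigenvalues in an interval $[a,b]$ containing neither $0$ nor
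$1$. Their main theorem~\cite[Thm.~3.1]{yta} says that, in the norm
$v\mapsto\|(I-A^{-1})v\|_2$, the error after the AA step is at most
\begin{equation}\label{eq:C}
C(a,b,m)=\left|T_m\!\left(\frac{2ab-a-b}{b-a}\right)\right|^{-1}
\end{equation}
times the error after one more Picard step. Here $T_m$ denotes the $m$th
Chebyshev polynomial. Their proof writes AA as a multisecant update, factors
the difference matrices through a Krylov matrix, and derives a projector formula
for the error. It then turns the projector back into a least-squares problem and
reduces that, by changes of variable, to Chebyshev's minimax problem. The only
other proof that we know is by He and Leveque~\cite[Lem.~1, Thm.~3]{heleveque},
who carry out the same steps for diagonalizable matrices.

Our proof uses no multisecant formula, Krylov factorization, projector, or
minimax theorem. We list the residuals from newest to oldest, as
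$f_k,A^{-1}f_k,\ldots,A^{-m}f_k$, and compare the AA weights with the
coefficients of one explicit polynomial. The same comparison covers AA in a
weighted norm, which requires a second projector formula and a common eigenbasis
in~\cite[Sec.~3.2]{yta}.

The ingredients are known, and our contribution is the short route through them.
Toth and Kelley~\cite[Thm.~2.1]{tothkelley} compare the AA weights with those of
a Picard step, and Greif and He~\cite[(3.3)]{greifhe} note that AA minimizes the
norm of $A^{-1}$ times the next residual. Chebyshev coefficients were used as
weights by Golub and Varga~\cite{golubvarga}. Polynomial trial weights appear in
the analysis of AA in~\cite[Sec.~2]{scieur}, \cite[Prop.~2.1]{barre},
and~\cite[Sec.~3]{lermanzhang}, where the polynomial is evaluated at $A$ and
progress is measured from the oldest iterate involved. The passage to the
reciprocal interval occurs in~\cite{yta} itself, as a scalar substitution near
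the end of the proof. We make it at the start, on the residuals.

Section~\ref{sec:aa} defines the AA step. Section~\ref{sec:analysis} contains
the complete proof of the bound (see Theorem~\ref{thm:main}) and of its weighted
version (see Theorem~\ref{thm:weighted}). Section~\ref{sec:examples}, on which
the proofs do not depend, gives two examples that show the limits of these
bounds. We conclude in Section~\ref{sec:conclusion}.

\section{One step of Anderson acceleration}\label{sec:aa}
Let $G(x)=Ax+c$, where $A$ is an $n\times n$ matrix that has neither $0$ nor $1$
as an eigenvalue. Write $x^*$ for the unique fixed point, $e_j=x_j-x^*$ for the
errors, and $f_j=G(x_j)-x_j$ for the residuals.

Fix integers $1\leq m\leq k$ and a positive definite matrix $P$. Starting from
any $x_0$, take $k$ Picard steps, so that $x_{j+1}=G(x_j)$ for $0\leq j<k$.
Then take one AA step:
\begin{equation}\label{eq:AA}
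x_{k+1}=\sum_{j=0}^m\alpha_jG(x_{k-j}),\qquad
\alpha\in\operatorname*{arg\,min}_{w_0+\cdots+w_m=1}
\Bigl\|P\sum_{j=0}^m w_jf_{k-j}\Bigr\|_2 .
\end{equation}
This least-squares problem always has a solution. It may be posed over the real
or the complex numbers, and any solution may be used. The choice $P=I$ gives AA
in the $\ell^2$ norm, and other choices give the discrete $\mathcal{H}^{-s}$
norms of~\cite{yta}. The unconstrained form of AA in~\cite[Alg.~2]{yta} is the
same step, with the affine combinations parametrized by consecutive differences.

\section{Error analysis of one-step Anderson acceleration}\label{sec:analysis}
A further Picard step would have error $Ae_k$, so the aim is to compare
$e_{k+1}$ with $Ae_k$. We measure both through the matrix
\[
R=I-A^{-1}.
\]
This agrees with~\cite{yta}, where $A=W\Lambda W^*$ with $W$ orthogonal and
$\Lambda$ diagonal, and errors are measured using
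$D_\mu=\Lambda(\Lambda-I)^{-1}$. Indeed, $D_\mu^{-1}=I-\Lambda^{-1}$, so
\begin{equation}\label{eq:notation}
D_\mu^{-1}W^*=W^*R,\qquad \|D_\mu^{-1}W^*v\|_2=\|Rv\|_2 .
\end{equation}

The following lemma says that AA does at least as well as any normalized
polynomial of degree at most $m$ in $A^{-1}$.

\begin{lemma}\label{lem:compare}
In the setting of Section~\ref{sec:aa}, every real polynomial
$q(z)=\sum_{j=0}^m q_jz^j$ with $q(1)=1$ satisfies
\[
\|PRe_{k+1}\|_2\leq\|Pq(A^{-1})RAe_k\|_2 .
\]
\end{lemma}
\begin{proof}
We have $G(x_j)-x^*=Ae_j$, and hence $f_j=(A-I)e_j=RAe_j$. The AA step gives
$e_{k+1}=\sum_j\alpha_jAe_{k-j}$, and the Picard steps give $e_{k-j}=A^{-j}e_k$
for $0\leq j\leq m$. Therefore,
\begin{equation}\label{eq:identities}
Re_{k+1}=\sum_{j=0}^m\alpha_jf_{k-j},\qquad f_{k-j}=A^{-j}f_k .
\end{equation}
The coefficients $q_j$ sum to $1$, so they are admissible weights
in~\eqref{eq:AA}. Thus
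$\|PRe_{k+1}\|_2\leq\|P\sum_jq_jf_{k-j}\|_2=\|Pq(A^{-1})f_k\|_2$, and
$f_k=RAe_k$.
\end{proof}

\subsection{The error bound in the $\ell^2$ norm}
We need only two facts about $T_m$, both immediate from
$T_m(\cos\theta)=\cos m\theta$: it satisfies $|T_m|\leq1$ on $[-1,1]$, and all
$m$ of its zeros lie in that interval.

\begin{theorem}\label{thm:main}
Let $A$ be real symmetric with eigenvalues in $[a,b]$, where $a<b$ and
$0,1\notin[a,b]$. Let $1\leq m\leq k$, and let $x_{k+1}$ be obtained from $k$
Picard steps followed by~\eqref{eq:AA} with $P=I$. Then, with $C(a,b,m)$ as
in~\eqref{eq:C},
\[
\|Re_{k+1}\|_2\leq C(a,b,m)\,\|RAe_k\|_2 .
\]
\end{theorem}
\begin{proof}
Take
\begin{equation}\label{eq:q}
q(z)=\frac{T_m(\phi(z))}{T_m(\phi(1))},\qquad \phi(z)=\frac{2abz-a-b}{b-a}.
\end{equation}
The affine map $\phi$ sends $1/b$ to $-1$ and $1/a$ to $1$. As $a$ and $b$ have
the same sign, a real $\lambda\neq0$ satisfies $|\phi(1/\lambda)|\leq1$ exactly
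when $\lambda\in[a,b]$. In particular $|\phi(1)|>1$, so $q$ is well defined and
$q(1)=1$. Moreover, each eigenvalue $q(1/\lambda)$ of the symmetric matrix
$q(A^{-1})$ has modulus at most $|T_m(\phi(1))|^{-1}$, so that
\begin{equation}\label{eq:qbound}
\|q(A^{-1})\|_2\leq C(a,b,m).
\end{equation}
Now apply Lemma~\ref{lem:compare}.
\end{proof}

By~\eqref{eq:notation}, the conclusion reads
\[
\|D_\mu^{-1}W^*e_{k+1}\|_2\leq C(a,b,m)\,\|D_\mu^{-1}W^*Ae_k\|_2,
\]
which is exactly~\cite[Thm.~3.1]{yta}. The condition $k\geq m$ is the standing
assumption of~\cite[Sec.~3]{yta}. We have not used the two further hypotheses
made there, that $m\leq n$ and that a certain Krylov matrix has full column
rank.

It matters that the polynomial is evaluated at $A^{-1}$. The usual Chebyshev
polynomial in $A$ bounds $\|Re_{k+1}\|_2$ by
$|T_m(\frac{2-a-b}{b-a})|^{-1}\|f_{k-m}\|_2$, and passing from $f_{k-m}$ to
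$f_k$ then costs a factor $\|A^{-m}\|_2$. For $m=1$ and extreme eigenvalues
$a=0.3$ and $b=0.9$, this gives the constant $5/2$, whereas $C(a,b,1)=10/11$.

Symmetry was used only for~\eqref{eq:qbound}. If $A=V\Lambda V^{-1}$ is merely
diagonalizable, with eigenvalues in the same interval, then~\eqref{eq:qbound}
holds with the extra factor $\kappa_2(V)=\|V\|_2\|V^{-1}\|_2$. Since
$f_{k+1}=ARe_{k+1}$, we also recover the bound
$\|f_{k+1}\|_2\leq C(a,b,m)\kappa_2(V)\|A\|_2\|f_k\|_2$
of~\cite[Thm.~3]{heleveque}.

\subsection{The error bound in a weighted $\ell^2$ norm}
Lemma~\ref{lem:compare} holds for every weight, so the same polynomial can be
used again.

\begin{theorem}\label{thm:weighted}
Keep the assumptions of Theorem~\ref{thm:main}, but let $P$ in~\eqref{eq:AA} be
any positive definite matrix. Then
\begin{equation}\label{eq:weighted}
\|PRe_{k+1}\|_2\leq C(a,b,m)\,\|P\|_2\,\|RAe_k\|_2 .
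\end{equation}
If in addition $PA=AP$, then
\begin{equation}\label{eq:commuting}
\|PRe_{k+1}\|_2\leq C(a,b,m)\,\|PRAe_k\|_2 .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $q$ from~\eqref{eq:q}, and
use~\eqref{eq:qbound}. For~\eqref{eq:commuting}, first write
$Pq(A^{-1})=q(A^{-1})P$.
\end{proof}

Suppose that $A=W\Lambda W^*$ and $P=W\Sigma W^*$ with $\Sigma$ diagonal. Then
$\|PRv\|_2=\|\Sigma D_\mu^{-1}W^*v\|_2$ and $\|P\|_2=\max_i|\Sigma_{ii}|$,
so~\eqref{eq:weighted} becomes~\cite[Thm.~3.2]{yta}. In that
case~\eqref{eq:commuting} also applies, and it strengthens the result by using
the same norm on both sides.

\section{Examples}\label{sec:examples}
Fix any $a,b,m,k$ as in Theorem~\ref{thm:main}. Write $C=C(a,b,m)$, and let
$\phi$ and $q$ be as in~\eqref{eq:q}.

\subsection{An iteration that attains the constant}\label{sec:sharp}
We adapt the standard worst-case construction for Krylov methods; see
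Greenbaum~\cite{greenbaum} and Liesen and Tich\'{y}~\cite{liesentichy}. Define
nodes $z_0>\cdots>z_m$ in $[1/b,1/a]$ by $\phi(z_i)=\cos(i\pi/m)$. For every
polynomial $p$ of degree at most $m$, Lagrange interpolation gives
\[
p(1)=\sum_{i=0}^m\ell_i\,p(z_i),\qquad
\ell_i=\prod_{j\neq i}\frac{1-z_j}{z_i-z_j}.
\]
All the nodes lie on one side of $1$, so the $\ell_i$ are nonzero and alternate
in sign. The values $q(z_i)=\pm C$ alternate too, and taking $p=q$ gives
$\sum_i|\ell_i|=1/C$.

Let $v\in\mathbb{R}^{m+1}$ have entries $|\ell_i|^{1/2}$, so that
$\|v\|_2^2=1/C$. Take $A=\operatorname{diag}(1/z_0,\ldots,1/z_m)$, $c=0$, $P=I$,
and $x_0=A^{-k}(A-I)^{-1}v$. Then $RAe_k=f_k=v$. For the polynomial
$p(z)=\sum_j\alpha_jz^j$ formed from the AA weights, the Cauchy--Schwarz
inequality and~\eqref{eq:identities} give
\[
1=p(1)\leq\sum_{i=0}^m|\ell_i|\,|p(z_i)|
\leq\|v\|_2\,\|p(A^{-1})v\|_2=\|v\|_2\,\|Re_{k+1}\|_2 .
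\]
Hence $\|Re_{k+1}\|_2\geq1/\|v\|_2=C\|RAe_k\|_2$, and equality holds in
Theorem~\ref{thm:main}. No smaller constant is valid in all dimensions.

\subsection{A weight for which the step gains nothing}
Keep the Picard iterates of Section~\ref{sec:sharp}. The vectors
$f_{k-j}=A^{-j}v$, for $0\leq j\leq m$, form a Vandermonde matrix with distinct
nodes whose rows are scaled by nonzero numbers. Consequently,
\[
F=\begin{bmatrix}f_k&f_{k-1}-f_k&\cdots&f_{k-m}-f_k\end{bmatrix}
\]
is invertible. For $P=(FF^*)^{-1/2}$, the matrix $PF$ is orthogonal, so the
square of the objective in~\eqref{eq:AA} is $1+|w_1|^2+\cdots+|w_m|^2$. AA
therefore selects $\alpha=(1,0,\ldots,0)$, and $e_{k+1}=Ae_k\neq0$. Since
$|T_m(t)|>1$ for real $|t|>1$, we have $C<1$, and~\eqref{eq:commuting} fails.
Unlike~\eqref{eq:weighted}, it does not extend to arbitrary weights.

\section{Conclusion}\label{sec:conclusion}
For a symmetric linear iteration with spectrum in an interval avoiding $0$ and
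$1$, both one-step bounds of~\cite{yta} follow by inserting the coefficients of
one Chebyshev polynomial into the minimization that defines AA. The argument
uses the preceding Picard steps through the identity $f_{k-j}=A^{-j}f_k$. Like
the original theorems, it therefore does not cover AA applied at every
iteration; see~\cite{lermanzhang} for recent results on that method for affine
contractions.

\end{document}
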